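# THE PRICE OF USING ONLY $n$ SWITCHING MODES IN A SS/TDMA FRAME: THE EXACT RATIO FOR LARGE $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *A full $n\times n$ traffic matrix cannot be switched with fewer than $n$ modes. We ask how much longer the best $n$-mode schedule can be than the best unsplit schedule with any number of modes. For all sufficiently large $n$, the worst-case ratio is exactly $n/(\lfloor n/2\rfloor+1)$, slightly less than 2. The ratio is the same if the comparison schedule may use only $n+1$ modes ($n$ odd) or $n+2$ modes ($n$ even). For these large $n$, a polynomial algorithm builds an $n$-mode schedule within the same factor of Minoux's continuous set covering bound. This gives a 2-approximation for the $n$-mode problem. For every $n$, the ratio to the best unsplit schedule is at most 3.*

Keywords: Combinatorial optimization; time slot assignment; set covering; Latin squares; worst-case analysis.

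**Résumé.** — *On compare le meilleur ordonnancement d'une matrice de trafic $n\times n$ en $n$ modes au meilleur ordonnancement sans fractionnement. Pour $n$ assez grand, le rapport des durées dans le pire cas vaut exactement $n/(\lfloor n/2\rfloor+1)$, et un algorithme polynomial garantit ce facteur par rapport à la relaxation continue du problème de recouvrement. Pour tout $n$, le rapport des durées est au plus 3.*

Mots clés : optimisation combinatoire; affectation de trafic; recouvrement; carrés latins; analyse dans le pire cas.

## 1. INTRODUCTION

During each frame, the switch of a SS/TDMA satellite passes through a sequence of *switching modes*. A mode connects each transmitting station to at most one receiving station, and conversely. If traffic blocks are not split, a mode must be held for as long as its largest block requires. Since every change of mode has a cost, one would like the schedule both to be short and to contain few modes.

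Two models have been used. In the first, the number of modes is fixed at $n$, the least possible for a full $n\times n$ matrix, and the length is minimized. Heuristics for this model go back to Natarajan and Calo (1980) and Gopal and Wong (1985), and the problem is NP-hard (see Rendl 1985). Guarantees have been obtained relative to the largest row or column sum (Rote and Vogel 1993; Towles and Dally 2003). Towles and Dally showed that the right factor in that comparison is of order $\log n$. To our knowledge, no constant factor relative to the optimum has been published.

In the second model, splitting is forbidden but the number of modes is free. Here the greedy heuristic is within a factor 2 of the optimum (Kesselman and Kogan 2007), and Lucarelli and Milis (2011) obtained the factor 1.74. Neither algorithm keeps to $n$ modes. Minoux (1986) treated this model as a set covering problem and solved its continuous relaxation by column generation. He justified his choice of model by remarking that as few as $n+1$ or $n+2$ modes may give a much shorter schedule than $n$ modes.

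This remark raises a question which does not seem to have been studied: *how much can be gained by exceeding $n$ modes, and how many additional modes does the largest gain require?* We show that, for all sufficiently large $n$, the largest gain is the factor

$$\rho_n=\frac{n}{\lfloor n/2\rfloor+1}<2 .$$

One additional mode suffices to approach this factor when $n$ is odd, and two suffice when $n$ is even. No number of additional modes can give more, even if modes may be selected fractionally.

The examples are simple, and the work lies in the upper bound. Theorem 3 converts a solution of the continuous covering problem into a Latin square, in polynomial time, while multiplying the length by at most $\rho_n$. The proof needs $n$ to be very large, so we also prove a factor 3 between the two integer models for every $n$ (Theorem 2).

We use a theorem of Csaba (2007) on regular subgraphs and a rounding theorem of Cherniavskii *et al.* (2026), which sharpens one of Rohwedder and Schnaars (2025). Rounding alone adds modes. Csaba's theorem keeps to $n$ modes, but separates the entries at only one threshold, whereas the length depends on all thresholds at once.

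## 2. DECOMPOSITION OF A MATRIX INTO A LIMITED NUMBER OF MODES

Let $T\neq0$ be a nonnegative $n\times n$ matrix. We identify its cells with the edges of the complete bipartite graph $K_{n,n}$. A *mode* is a matching $P$, and its length $|P|$ is its largest entry (0 if $P$ is empty). A *schedule* is a sequence of disjoint modes covering the nonzero cells. Its length is the sum of the lengths of its modes. A schedule is *Latin* if it consists of $n$ perfect matchings. When all entries are positive, every schedule with $n$ modes is Latin.

We use the following notation:

- $z_K$ is the least length of a schedule with at most $K$ modes, for $K\ge n$.
- $z_I$ is the least length of any schedule.
- $z_c$ is the optimum of Minoux's continuous relaxation:

$$\text{minimize }\sum_P |P|\,x_P\quad\text{subject to}\quad\sum_{P\ni e}x_P\ge1\ \text{ for every nonzero cell } e,\qquad x\ge0. \tag{1}$$

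In (1), $P$ ranges over the nonempty modes made of nonzero cells. Clearly

$$z_c\le z_I\le\dots\le z_{n+2}\le z_{n+1}\le z_n .$$

We shall often use König's theorem: a bipartite graph of maximum degree $\Delta$ can be split into $\Delta$ matchings in polynomial time. These matchings are perfect if the graph is regular.

*An example*

Consider

$$T=\begin{pmatrix}9&9&1\\9&9&1\\1&1&1\end{pmatrix}.$$

Every perfect matching contains a 9, so $z_3=27$. The four modes $\{11,22,33\}$, $\{12,21\}$, $\{13,31\}$ and $\{23,32\}$ have total length 20.

The general example rests on the counting obstruction to completing Latin rectangles (Ryser 1951).

**THEOREM 1.** — *Let $n/2<r\le n$ and $0<\varepsilon<1$. Let $T$ have entries 1 in its upper left $r\times r$ block and $\varepsilon$ elsewhere. Then, for every integer $k\ge0$,*

$$z_{2r}\le r(1+\varepsilon),\qquad z_{n+k}\ge n-\frac{k(n-r)}{2r-n}.$$

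*Proof.* — The two diagonal blocks form a graph of maximum degree $r$, so they can be covered by $r$ modes of length at most 1. Similarly, the two other blocks can be covered by $r$ modes of length at most $\varepsilon$.

Now take a schedule with at most $n+k$ modes, of which $s$ contain an entry 1. Each of these $s$ modes has at most $r$ cells in the first $r$ rows. Every other mode has at most $n-r$ cells there. Hence

$$rn\le sr+(n+k-s)(n-r).$$

Solving for $s$ gives the second inequality, since the length is at least $s$. $\square$

With $r=\lfloor n/2\rfloor+1$ and $k=0$, we obtain $z_n/z_{2r}\ge\rho_n/(1+\varepsilon)$. Here $2r=n+1$ for odd $n$, and $2r=n+2$ for even $n$.

## 3. REFORMULATION OF THE CONTINUOUS BOUND IN TERMS OF DEADLINES

Fix an optimal solution $x$ of (1) with at most $n^2$ positive variables. Optimality implies $x\le1$. For rational data, such a solution can be found in polynomial time, because the pricing problem is polynomial (Minoux 1986; Grötschel, Lovász and Schrijver 1981).

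Arrange its modes by nonincreasing length along an auxiliary time axis, giving $P$ an interval of duration $x_P$. The *deadline* $d(e)\ge1$ of a nonzero cell $e$ is the first time at which the modes containing $e$ have run for one unit in total. Put

$$G_t=\{e:d(e)\le t\}.$$

Cells in the same row or column are served at different times. Thus **$G_t$ has maximum degree at most $\lfloor t\rfloor$.**

The *profile* of a schedule is the function $m(t)$ giving the least number of its initial modes that cover $G_t$.

**LEMMA 1.** — *If a random schedule satisfies $\mathbb E\,m(t)\le\rho t$ for all $t\ge1$, its expected length is at most $\rho z_c$.*

*Proof.* — For $\alpha>0$, let $\theta(\alpha)=\sum_{|P|\ge\alpha}x_P$. A cell with entry at least $\alpha$ belongs only to modes of length at least $\alpha$, so it lies in $G_{\theta(\alpha)}$. The schedule therefore has at most $m(\theta(\alpha))$ modes of length at least $\alpha$. Its length is at most $\int_0^\infty m(\theta(\alpha))\,d\alpha$. Now take expectations, noting that $m(t)=0$ for $t<1$ and that $\int_0^\infty\theta(\alpha)\,d\alpha=z_c$. $\square$

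We first build a schedule with no restriction on the number of modes. The following is a special case of Theorem 4 of Cherniavskii *et al.* (2026).

**LEMMA 2.** — *Consider a bipartite graph and finitely many blocks with nonnegative integer capacities $u_1,u_2,\dots$, each edge having a set of admissible blocks. Suppose that every edge is distributed fractionally, with total amount 1, among its admissible blocks, and that each vertex has load at most $u_i$ in block $i$. Then each edge can be assigned to one admissible block, in polynomial time, so that block 1 has maximum degree at most $u_1$ and each block $i\ge2$ has maximum degree at most $u_i+1$.*

As in Rohwedder and Schnaars (2025), we mix a rounded schedule with greedy ones. We must leave room for one extra mode, to be inserted in second position. Accordingly, write $j^+=j$ for $j\le1$ and $j^+=j+1$ for $j\ge2$.

**LEMMA 3.** — *There are an absolute constant $C$ and a random schedule whose profile $\mu$ satisfies, for every $t\ge1$,*

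$$\mu(t)\le t+3\sqrt t+C\quad\text{always},\qquad \mathbb E\,\mu(t)^+\le\Big(2-\frac1{720}\Big)t. \tag{2}$$

*The number of possible outcomes is bounded by an absolute constant, and each can be computed in polynomial time.*

*Proof.* — *The block schedule.* Set $\tau_0=0$ and $\tau_i=4+i(i+1)/2$ for $i\ge1$. Block $i$ is the interval $(\tau_{i-1},\tau_i]$, with capacity $\tau_i-\tau_{i-1}$. It is admissible for $e$ if $\tau_{i-1}<d(e)$. The service received by each cell up to its deadline provides the fractional assignment required in Lemma 2.

Round this assignment and split the successive blocks into matchings. The resulting profile $\ell$ satisfies $\ell(t)+1\le\tau_i+i$ on $(\tau_{i-1},\tau_i]$. For integers $i\ge2$ we have

$$\tau_i+i=\tau_{i-1}+2i,\qquad 2i+1\le\tau_{i-1},\qquad 4i^2\le9\tau_{i-1}.$$

Consequently

$$\ell(t)+1\le6\quad(t\le5),\qquad \ell(t)+1\le\min\{2t-1,\ t+3\sqrt t\}\quad(t>5). \tag{3}$$

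*The hybrid schedules.* Let $u\in\{1,2,3\}$ and let $Q\ge36$ be an integer. Place the cells with $d(e)<u+1$ in the first $u$ modes, by König's theorem. Take the other cells with $d(e)\le Q$ in order of deadline, and put each in the first mode where it fits. Such a cell conflicts with at most $2\lfloor d(e)\rfloor-2$ earlier cells, so its mode has index at most $2\lfloor d(e)\rfloor-1$. Place all remaining cells as in the block schedule, with indices increased by $2Q-1$. For $t>Q$, (3) gives

$$\mu(t)^+\le2Q+t+3\sqrt t. \tag{4}$$

*The distribution.* Choose $Q$ uniformly among the $N=720^2$ integers starting at 36. Independently, choose the type of schedule according to Table I. The first inequality in (2) then holds with $C=2(N+35)$.

TABLE I. *Upper bounds on $\mu(t)^+$ for $t<36$.*

| Schedule | Probability | $1\le t<2$ | $2\le t<3$ | $3\le t<4$ | $4\le t<36$ |
|---|---|---|---|---|---|
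| Hybrid, $u=1$ | 15/20 | 1 | 4 | 6 | $2t$ |
| Hybrid, $u=2$ | 3/20 | 3 | 3 | 6 | $2t$ |
| Hybrid, $u=3$ | 1/20 | 4 | 4 | 4 | $2t$ |
| Block | 1/20 | 6 | 6 | 6 | $2t-1$ |
| Mean | | 34/20 | 79/20 | 118/20 | $2t-1/20$ |

For $t<36$, the mean is at most $2t-1/20\le(2-1/720)t$.

Let $t\ge36$. The block schedule has $\mu(t)^+\le3t/2$, and a hybrid with $Q\ge t$ has $\mu(t)^+\le2t$. The event $Q<t$ has probability at most $\min(1,t/N)\le\sqrt{t/N}$. Conditional on this event, the mean of $Q$ is at most $(36+t)/2$. By (4), the conditional mean of $\mu(t)^+$ for a hybrid is then at most $2t+36+3\sqrt t\le2t+9\sqrt t$. Thus

$$\mathbb E\,\mu(t)^+\le2t-\frac t{40}+\frac{9t}{\sqrt N}=2t-\frac t{80}.\qquad\square$$

## 4. COMPLETION INTO PERFECT MATCHINGS. A BOUND FOR EVERY $n$

Let $M_1,M_2,\dots$ be disjoint matchings, continued by empty ones if necessary, and put $D_j=M_1\cup\dots\cup M_j$. We seek a Latin schedule that covers every $D_j$ early.

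A *prefix* is a sequence of disjoint perfect matchings. By König's theorem, any prefix can be continued into a Latin schedule. Throughout, put

$$f(a)=2a-a^2 .$$

The next lemma is the theorem of Csaba (2007), stated for the complementary graph. We include a short proof.

**LEMMA 4.** — *Let $0\le a\le1/2$. A subgraph of $K_{n,n}$ with maximum degree at most $2a(1-a)n$ is contained in a regular spanning subgraph of degree $\lceil f(a)n\rceil$, which can be found in polynomial time.*

*Proof.* — We need an $s$-regular spanning subgraph of the complement $H$, where $s=\lfloor(1-a)^2n\rfloor$. By the max-flow min-cut theorem, it suffices that $H$ have at least $s(|X|+|Y|-n)$ edges between every set $X$ of rows and every set $Y$ of columns.

Write $|X|=\xi n$ and $|Y|=\zeta n$. By symmetry assume $\xi\le\zeta$. We may also assume $\xi+\zeta>1$. Counting edges at the vertices of $X$, we see that it is enough to prove

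$$\xi\big(\zeta-2a(1-a)\big)-(1-a)^2(\xi+\zeta-1)\ge0 .$$

The left side is affine in $\xi\in[1-\zeta,\zeta]$. At $\xi=1-\zeta$ it is nonnegative, since $\zeta>1/2\ge2a(1-a)$. At $\xi=\zeta$ it equals $(\zeta-1+a)^2$. $\square$

This gives the following *extension step*.

> **(E)** Suppose that a prefix of $k$ matchings covers $D_J$. If $J'\ge J$ and $k+J'-J\le2a(1-a)n$, with $0\le a\le1/2$, it can be continued into a prefix of $\lceil f(a)n\rceil$ matchings covering $D_{J'}$.

Indeed, the union of the prefix and $D_{J'}$ has maximum degree at most $k+J'-J$. Apply Lemma 4 to this union, remove the prefix, and split the remaining regular graph into perfect matchings. We call $k-J$ the *surplus*.

**THEOREM 2.** — *For every $n$, any schedule can be converted in polynomial time into a Latin schedule at most three times as long. In particular, $z_n\le3z_I$.*

*Proof.* — Order the given modes $M_1,M_2,\dots$ by nonincreasing length. It suffices to cover each $D_j$ within the first $3j$ perfect matchings. Those with indices $3j-2,\,3j-1,\,3j$ then have length at most $|M_j|$. Only $j\le J_0=\lfloor(n-1)/3\rfloor$ needs attention, so assume $J_0\ge1$.

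Consider the thresholds $J_0,\lfloor J_0/2\rfloor,\lfloor J_0/4\rfloor,\dots,1$ in increasing order. At threshold $J$ we build a prefix of $J+\omega(J)$ matchings covering $D_J$. Start by extending $M_1$ to a perfect matching, so that $\omega(1)=0$. For $J\ge2$, put $v=J+\omega(\lfloor J/2\rfloor)$ and apply (E) with $2a(1-a)n=v$. The estimates below ensure $v\le n/2$. We obtain

$$\omega(J)=\omega(\lfloor J/2\rfloor)+\lceil a^2n\rceil,\qquad a^2n=\frac{va}{2(1-a)}.$$

The increment is at most $\lceil v/14\rceil$ if $v\le7n/32$, and at most $\lceil v/4\rceil$ if $v\le4n/9$.

We claim that $\omega(J)\le(J+2)/3$ at every threshold $J<J_0$. Such a threshold satisfies $J<n/6$, so $v\le5J/4$ implies $v\le7n/32$.

- For $2\le J\le11$, induction gives $v\le J+\lfloor\log_2J\rfloor-1\le\min(13,5J/4)$, and hence $\omega(J)\le\lfloor\log_2J\rfloor\le(J+2)/3$.
- For $J\ge12$, induction gives $v\le(7J+4)/6\le5J/4$, and hence

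$$\omega(J)\le\frac{J+4}6+\frac{v+13}{14}\le\frac{21J+138}{84}\le\frac{J+2}3 .$$

Finally, if $J=J_0\ge2$, then $v\le(7J+4)/6\le(7n+5)/18\le4n/9$. Therefore

$$\omega(J)\le\frac{J+4}6+\frac{v+3}4\le\frac{11J+38}{24}\le\frac{J+3}2 .$$

At every threshold, the prefix thus has at most $3(J+1)/2$ members. This is at most $3j$ whenever $\lfloor J/2\rfloor<j\le J$. $\square$

For the exact ratio, the first modes need finer treatment. We use the following consequence of Hall's theorem.

> **(H)** If a graph $F$ has maximum degree at most $\Delta$, any matching with at most $n-2\Delta$ edges can be made perfect by adding edges outside $F$.

Indeed, the matching leaves $q\ge2\Delta$ vertices uncovered on each side. Between these vertices, the complement of $F$ has minimum degree at least $q/2$. Shortening matchings in order to complete them is a device also used by Towles and Dally (2003).

From now on, assume $n\ge36$ and put $p=\lfloor\sqrt n/3\rfloor$.

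**LEMMA 5.** — *There is a prefix of $p+1$ matchings whose first $j^+$ members cover $D_j$, for every $j\le p$.*

*Proof.* — Extend $M_1$ to a perfect matching $F_1$, and delete the edges of $F_1$ from $M_2,\dots,M_p$. Let $W$ be an initially empty matching. For $j=2,\dots,p$, move edges from $M_j$ to $W$, keeping $W$ a matching, until $M_j$ has at most $n-2(p+1)$ edges.

At most $2(p+1)$ edges are moved for each $j$, so $W$ always has fewer than $2p^2$ edges. These meet fewer than $4p^2$ edges of $M_j$. Since $n-2(p+1)\ge4p^2$, a movable edge exists whenever one is needed, and $W$ also ends with at most $n-2(p+1)$ edges.

Now complete $W,M_2,\dots,M_p$ in turn by (H), taking for $F$ the union of the current $p+1$ matchings. List them after $F_1$ in that order. $\square$

## 5. CONSTRUCTION OF THE LATIN SCHEDULE. THE EXACT RATIO

Each use of (E) increases the surplus by about $a^2n$, and the surplus limits the reach of every later step. Frequent steps therefore favour the small deadlines and harm those near $n/2$. We balance the two effects by using a geometric sequence of parameters with a random largest term. Random geometric thresholds are a familiar tool in weighted colouring (see Epstein and Levin 2012). Here their distribution is dictated by the surplus.

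Put

$$B=\frac{\sqrt6}8,\qquad g(a)=2a-\frac73a^2,\qquad\Lambda=2\log_2n+2 .$$

Thus $B^2=3/32$, and $0<g'\le2$ on $[0,B]$. For $0\le b\le B$ and $y>0$, let $\varphi_b(y)$ be the least of the following numbers:

- $f(a)$, for each $a\in\{b,b/2,b/4,\dots\}$ such that $g(a)\ge y$;
- $3/4$, provided that $y\le\frac12-\frac43b^2$;
- $1$.

**LEMMA 6.** — *For each $b\in[0,B]$, the prefix of Lemma 5 can be continued into a Latin schedule in which every $D_j$ with $j>p$ is covered by the first $\lceil n\varphi_b((j+\Lambda)/n)\rceil$ matchings.*

*Proof.* — Start with $J=p$ and surplus $\omega=1$. Let $a$ run through the numbers $b/2^i\ge1/n$ in increasing order, and then take $a=1/2$. There are at most $\log_2n$ values before the last.

For each $a$, put $J'=\lfloor2a(1-a)n\rfloor-\omega$. If $J'\le J$, do nothing. Otherwise apply (E) and replace $J$ by $J'$, which increases the surplus by at most $a^2n+2$. In either case, the prefix now covers $D_j$ for all $j\le J'$, and has at most $\max(p+1,\lceil f(a)n\rceil)$ members.

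Before the step with $a=b/2^i$, summing a geometric series gives

$$\omega\le1+\tfrac13a^2n+2\log_2n .$$

At that step, therefore, $J'\ge g(a)n-\Lambda$. Before the last step we have $\omega\le1+\frac43b^2n+2\log_2n$, so there $J'\ge(\frac12-\frac43b^2)n-\Lambda$.

Let $j>p$ and $y=(j+\Lambda)/n$. If $a=b/2^i$ satisfies $g(a)\ge y$, then $a\ge y/2\ge1/n$, so $a$ is one of the parameters used. At that step $J'\ge j$ and $f(a)n\ge g(a)n\ge p+1$. Hence $D_j$ is covered by the first $\lceil f(a)n\rceil$ matchings. If $y\le\frac12-\frac43b^2$, the last step likewise covers $D_j$ within $\lceil3n/4\rceil$ matchings. Completing the prefix in any way gives the result. $\square$

Give $b$ the density $2b/B^2$ on $[0,B]$, and put $\Phi(y)=\mathbb E\,\varphi_b(y)$.

**LEMMA 7.** — *We have $\Phi(y)\le2y$ for all $y>0$, and $\Phi(y)\le(2-1/400)y$ for $0<y\le0.38$.*

*Proof.* — The case $y\ge1/2$ is trivial. For $3/8\le y\le1/2$, the event $\frac43b^2\le\frac12-y$ has probability $8(\frac12-y)$. Thus $\Phi(y)\le1-2(\frac12-y)=2y$.

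Now let $y\le0.38$. Since $g(0.29)>0.38$, we can write $y=g(a)$ with $0<a\le0.29$. Then $f(a)<1/2$. On the event $b<a$, which has probability $32a^2/3$, we have

$$y=f(a)-\tfrac43a^2\le\tfrac12-\tfrac43b^2,$$

so $\varphi_b(y)\le3/4$. On the event $b\ge a$, let $X$ be the smallest of $b,b/2,\dots$ that is at least $a$. Then $g(X)\ge y$, and hence

$$\Phi(y)\le8a^2+\mathbb E\big[f(X)\,\mathbf 1_{b\ge a}\big]. \tag{5}$$

*Case 1: $B/2\le a\le0.29$.* Using $f(X)\le f(b)$ in (5) and integrating, we get

$$2y-\Phi(y)\ge\psi_1(a)=4a-\frac{38}3a^2+\frac{128}9a^3-\frac{16}3a^4-\frac{\sqrt6}6+\frac3{64}.$$

The function $\psi_1$ is concave on this interval, since $\psi_1''(a)\le(256a-76)/3<0$. At the endpoints,

$$\psi_1(B/2)=\frac{5\sqrt6}{48}-\frac{259}{1024}>0.002,\qquad\psi_1(0.29)>0.04 .$$

Therefore $2y-\Phi(y)>0.002>y/400$.

*Case 2: $a\le B/2$.* Conditional on $b\ge a$, the variable $X$ has a density on $[a,2a)$ proportional to

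$$\xi\sum_{i\ge0:\ 2^i\xi\le B}4^i .$$

The sum is nonincreasing in $\xi$. The conditional mean of $X$ is therefore at most the mean for the density proportional to $\xi$, which is $14a/9$. Since $f$ is increasing and concave, (5) gives

$$\Phi(y)\le8a^2+\Big(1-\frac{32}3a^2\Big)f\Big(\frac{14a}9\Big).$$

Equivalently,

$$\frac{2y-\Phi(y)}a\ge\psi_2(a)=\frac89-\frac{830}{81}a+\frac{896}{27}a^2-\frac{6272}{243}a^3 .$$

On $[0,B/2]$ we have $\psi_2'(a)\le-\frac{830}{81}+\frac{1792}{27}a<0$. Also

$$\psi_2(B/2)=\frac53-\frac{293\sqrt6}{432}>0.005 .$$

As $y\le2a$, it follows that $2y-\Phi(y)\ge y/400$. $\square$

Lemma 7 leaves no margin for deadlines near $n/2$, which is also where Theorem 1 is tight. We obtain a margin there from a second schedule, whose last modes are chosen first. Put $h=\lfloor n/2\rfloor$.

**LEMMA 8.** — *There is a Latin schedule whose profile $m_0$ satisfies $m_0(t)\le100t$ for all $t\ge1$, and $m_0(t)\le\lceil3n/4\rceil$ for $t<h+1$.*

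*Proof.* — The cells with deadline less than $h+1$ form a graph of maximum degree at most $n/2$. By Lemma 4 with $a=1/2$, there is a regular spanning graph $S$ of degree $\lfloor n/4\rfloor$ that avoids them. Reserve $S$ for the last modes. This ensures the second inequality.

Place the cells of $G_{n/100}$ greedily in order of deadline, as in Lemma 3. This uses at most $n/50$ matchings, and covers $G_t$ within the first $2t$ of them for $t\le n/100$. Cut each matching into four consecutive pieces with at most $\lceil n/4\rceil$ edges each.

Complete these pieces in turn by (H), taking for $F$ the union of $S$ and all current pieces. This is possible because the maximum degree of $F$ stays at most $n/4+4n/50=0.33n$, and $\lceil n/4\rceil\le0.34n$. Split the unused regular graph into perfect matchings and place them between this prefix and $S$.

We obtain $m_0(t)\le8t$ for $t\le n/100$. For larger $t$, we have $m_0(t)\le n\le100t$. $\square$

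**THEOREM 3.** — *There is an absolute constant $n_0$ such that every nonnegative $n\times n$ matrix with $n\ge n_0$ has a Latin schedule of length at most $\rho_nz_c$. For rational data, such a schedule can be found in deterministic polynomial time.*

*Proof.* — Draw $M_1,M_2,\dots$ from Lemma 3. Independently draw $b$ as in Lemma 7, and apply Lemmas 5 and 6 with the parameter $\tilde b=\lfloor bn\rfloor/n$. Let $m_1$ be the profile of the resulting Latin schedule. Since $b-1/n\le\tilde b\le b$ and $g'\le2$, the definition of $\varphi$ gives

$$\varphi_{\tilde b}(y)\le\varphi_b(y+2/n). \tag{6}$$

All asymptotic estimates below are for $n\to\infty$, uniformly in $T$ and in the stated range of $t$.

If $1\le t\le p/2$ and $n$ is large, (2) ensures that $\mu(t)\le p$ in every outcome. Lemma 5 then gives $m_1(t)\le\mu(t)^+$, so $\mathbb E\,m_1(t)\le(2-1/720)t$.

If $t>p/2$, put

$$j=\lfloor t+3\sqrt t+C\rfloor,\qquad y=\frac{j+\Lambda+2}n .$$

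Then $G_t\subseteq D_j$ in every outcome. Moreover $ny=(1+o(1))t$, because $\Lambda=o(p)$. If $j\le p$, Lemma 5 gives $m_1(t)\le j+1=(1+o(1))t$. Otherwise Lemma 6 and (6) give $\mathbb E\,m_1(t)\le n\Phi(y)+1$. For large $n$, the inequality $t\le0.378n$ implies $y\le0.38$. Applying Lemma 7, we conclude that for large $n$

$$\mathbb E\,m_1(t)\le\begin{cases}(2-1/720)\,t&\text{if }1\le t\le0.378n,\\[2pt]2t+o(n)&\text{if }0.378n<t<h+1.\end{cases} \tag{7}$$

Now use the schedule of Lemma 8 with probability $\lambda=10^{-5}$, and the preceding random schedule otherwise. Let $m$ be the resulting profile. Note that $\rho_n=n/(h+1)\ge2-2/(h+1)$. For large $n$, we check three ranges.

(i) If $1\le t\le0.378n$, then

$$\mathbb E\,m(t)\le\Big(2-\frac1{720}+100\lambda\Big)t\le\Big(2-\frac1{3000}\Big)t\le\rho_nt .$$

(ii) If $0.378n<t<h+1$, then $m_0(t)\le2t-0.006n+1$. By (7),

$$\mathbb E\,m(t)\le2t-0.006\lambda n+o(n)\le2t-2\le\rho_nt .$$

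(iii) If $t\ge h+1$, then $m(t)\le n\le\rho_nt$.

By Lemma 1, the expected length is at most $\rho_nz_c$.

Lemma 3 has a bounded number of outcomes, and $\tilde b$ takes at most $n$ values. There are therefore $O(n)$ possible Latin schedules, each built in polynomial time by rounding, flows and matchings. Compute them all and keep the shortest. $\square$

**COROLLARY.** — *Let $n\ge n_0$. Put $K=n+1$ if $n$ is odd, and $K=n+2$ if $n$ is even. With suprema taken over $n\times n$ matrices with positive entries,*

$$\sup\frac{z_n}{z_K}=\sup\frac{z_n}{z_I}=\sup\frac{z_n}{z_c}=\frac n{\lfloor n/2\rfloor+1}.$$

*Moreover, for $1\le k\le n$,*

$$2-O\big(\sqrt{k/n}\big)\le\sup\frac{z_{n+k}}{z_I}<2 .$$

*Proof.* — The upper bounds follow from Theorem 3. For the first lower bound, use Theorem 1 with $r=h+1$ and let $\varepsilon\to0$. For the second, take $r=\lceil(n+\sqrt{kn})/2\rceil$. Theorem 1 then gives $z_{n+k}\ge n-\frac12\sqrt{kn}$ and $z_I\le r(1+\varepsilon)$. $\square$

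## 6. CONCLUSIONS

(a) For large $n$, one or two additional modes can almost halve the length of a schedule, and no unsplit schedule can achieve a larger ratio. Allowing a few additional modes does not, however, remove the worst case. With $n+o(n)$ modes, the worst ratio to the unrestricted optimum still tends to 2.

(b) The relaxation (1) places no limit on the number of modes. Nevertheless, for $n\ge n_0$ it determines the $n$-mode optimum within a factor less than 2, and Theorem 3 is a 2-approximation algorithm for the $n$-mode problem. Formally, the finitely many smaller dimensions can be handled by enumeration.

(c) We have not computed $n_0$, and the value implied by our estimates is far beyond practical dimensions. For small $n$, we have proved only that $\rho_n\le\sup z_n/z_I\le3$.

Some restriction on $n$ is necessary for the exact formula. For $n=4$, put entries 1 on a six-cycle in the upper left $3\times3$ block and $\varepsilon$ elsewhere, so that $z_I\le2+10\varepsilon$. Two perfect matchings covering the cycle would both contain the cell $(4,4)$. Hence $z_4\ge3$, and the worst ratio is at least $3/2>\rho_4$. Whether $z_n\le2z_I$ holds for every $n$ remains open.
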